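# A POLYNOMIAL-TIME NONDERIVATIVE SUBGRADIENT ORACLE FOR NONSMOOTH NONCONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that approximate subgradients of a locally Lipschitz function $f$ on $\mathbb R^n$ can be computed from inexact $f$-values in randomized polynomial time. Given a Lipschitz constant $L$ on a ball of radius $\epsilon$ and a tolerance $\eta\le L$, our algorithm finds, with probability at least $1-\omega$, a vector within $\eta$ of the Goldstein $\epsilon$-subdifferential at the center. Its cost is polynomial in $n$, $\log(L/\eta)$ and $\log(1/\omega)$, and it tolerates errors of size $\eta\epsilon/\mathrm{poly}(n,\log(L/\eta))$ in the values. Neither convexity nor semismoothness is assumed. The result extends to Hölder functions. With more accurate values it gives a constructive mean value inequality for Lipschitz functions. Given values of any requested accuracy, this yields a nonderivative bundle method for locally Lipschitz $f$: almost surely, its objective values tend to $-\infty$ or all its cluster points are Clarke stationary. No estimator that fixes its sample points in the ball in advance is polynomial in both the number and the bit length of its $f$-values.

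**Key words.** generalized gradient, derivative-free optimization, averaged functions, ellipsoid method, bundle methods, polynomial time

**AMS subject classifications.** 90C56, 90C26, 90C60

## 1. Introduction

Gradient sampling [BLO05] and bundle methods [Wol75, Mif77] minimize a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ by collecting elements of the Goldstein subdifferential $\bar\partial_\epsilon f(x)$, the convex hull of the Clarke subgradients at points within distance $\epsilon$ of $x$ [Gol77, Cla83]. When only $f$-values are available, even one such element is hard to obtain, because difference quotients taken across kinks need not be close to any convex combination of gradients.

Kiwiel [Kiw09] proposed running gradient sampling on Gupal's estimates [Gup77] of the gradients of Steklov averages, and asked whether estimators of this kind could serve bundle methods as well. He showed that one estimate is $\eta$-accurate with probability at least about $(\eta/2Ln)^{n^2}$, where $L$ is a Lipschitz constant. Averaging unbiased estimates, as in [LZJ22, KoS24], gives a reliable answer, but the number of evaluations grows like $(L/\eta)^2$, which is exponential in the number of digits sought. Finite differences at a random point converge by Rademacher's theorem, which does not say how small the step must be. The accuracy results for discrete gradients and simplex gradients need additional regularity or structure [BKS08, HaN13, KBA26].

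For *convex* $f$ much more is known. An inexact evaluation oracle yields approximate subgradients in polynomial time [GLS88], indeed from nearly linearly many values [LSV18]. The proof in [LSV18] rests on the fact that a convex function is almost affine on most small boxes of a prescribed size. Lipschitz functions have no such property, since they may oscillate at any prescribed scale.

We prove that polynomial time is nevertheless possible for every Lipschitz function. Our *adaptive nonderivative sampling* (ANS) algorithm finds, with probability at least $1-\omega$, a vector within $\eta$ of $\bar\partial_\epsilon f(x)$ from
$$O\big(n^{11}\log^{11}(nL/\eta\omega)\big)$$
values with errors of order $\eta\epsilon/(n^7\log^2(nL/\eta))$ (Theorem 3.7). To our knowledge, no bound polynomial in $n$ and $\log(L/\eta)$ was known for values of polynomial bit length. The admissible error is optimal up to its denominator, since errors of $2\eta\epsilon$ make the functions $\pm2\eta y_1$ indistinguishable on $B(0,\epsilon)$. The exponents are large, and we make no claim of practical efficiency.

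The algorithm does not estimate any particular subgradient. If a vector $g$ is far from $\bar\partial_\epsilon f(x)$, then $f-\langle g,\cdot\rangle$ decreases throughout the ball along some hidden direction. An inner ellipsoid method either rules this out or finds a direction along which most sampled difference quotients are negative. It applies Gupal's estimator, in the coordinates of the current ellipsoid, to a clipped difference of $f$-values. An outer ellipsoid method then uses that direction to cut off $g$. Such cuts may remove true subgradients. The key fact is that together they always spare a ball of radius $\eta/4$ (Lemma 3.6). This is an analogue, for difference quotients, of Rado's centerpoint theorem [Rad46].

Two ingredients have precedents. Davis et al. [DDL22] search for descent directions by cutting planes, using exact gradients. Lee and Valiant [LeV16] minimize star-convex functions with cuts obtained from a truncated and smoothed transform of the objective.

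We state the algorithm in section 2 and analyze it in section 3. Section 4 treats rational arithmetic, Hölder functions and the mean value inequality. It then answers Kiwiel's question for a bundle method of the Wolfe–Mifflin type. It ends with a lower bound for nonadaptive estimators and a counterexample to [Kiw09, Thm. 3.8], which shows that accuracy with merely positive probability is not enough.

## 2. The ANS algorithm

Let $n\ge2$; for $n=1$ one difference quotient suffices. We write $|\cdot|$ for the Euclidean norm, $B(x,\epsilon)$ for the closed ball, and $\mathbb B_\infty:=[-1/2,1/2]^n$.

For a continuous function $F$, the *Steklov average* $F_\alpha(y)$ is the mean of $F$ over $y+\alpha\mathbb B_\infty$. It is continuously differentiable, and [Gup77, ENW95]
$$\frac{\partial F_\alpha}{\partial y_i}(y)=\mathbb E\,\frac{F(y+\alpha\zeta^{+i})-F(y+\alpha\zeta^{-i})}{\alpha}.\tag{2.1}$$
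Here $\zeta$ is uniform on $\mathbb B_\infty$, and $\zeta^{\pm i}$ is $\zeta$ with its $i$th coordinate replaced by $\pm1/2$. *Gupal's estimate* takes one independent sample of this quotient for each $i$. Our target is the set
$$G_\epsilon(x):=\operatorname{cl}\operatorname{co}\{\nabla f_\alpha(y):\alpha>0,\ y+\alpha\mathbb B_\infty\subset\operatorname{int}B(x,\epsilon)\}.\tag{2.2}$$

Assume that $f$ is locally Lipschitz, with constant $L$ on $B(x,\epsilon)$. Then $\nabla f_\alpha$ is a mean of gradients of $f$, so $G_\epsilon(x)\subset\bar\partial_\epsilon f(x)\cap B(0,L)$. Applying the mean value theorem to $f_\alpha$ and letting $\alpha\downarrow0$ gives
$$f(y')-f(y)\le\max_{\xi\in G_\epsilon(x)}\langle\xi,y'-y\rangle\quad\text{for all }y,y'\in B(x,\epsilon).\tag{2.3}$$

Given $\eta\in(0,L]$ and $\omega\in(0,1)$, set
$$q:=\lceil\sqrt n\,\rceil,\quad \alpha:=\frac\epsilon n,\quad \beta:=\frac1{4nq},\quad \theta:=\frac{\beta}{16n},\quad r:=\frac{\theta\epsilon}2,\quad \sigma:=\frac{\eta r}{32n},$$
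$$J:=\Big\lceil\log_2\frac{5L\epsilon}\sigma\Big\rceil,\quad p:=\frac1{128nJ},\quad \delta:=\frac p{128J},\quad \delta':=\frac{\beta\delta}q,\quad \tau:=\frac{\sigma\delta'}{16}.\tag{2.4}$$
The oracle returns $f$-values with absolute errors at most $\tau$. These errors may depend arbitrarily on the history of the run. The iteration and sample counts are
$$N:=\Big\lceil12n^2\ln\frac{50L}\eta\Big\rceil,\quad M:=\Big\lceil\frac{\ln(2N^2/\omega)}{2\delta}\Big\rceil,\quad Q:=N^2(M+JM+n),\quad S:=\Big\lceil\frac{8\ln(4Q/\omega)}{\delta'^2}\Big\rceil.$$

We test directions as follows. Draw $y$ uniformly from $x+\alpha\mathbb B_\infty$. Independently, draw $j$ uniformly from $\{0,\dots,J-1\}$ and then $t$ uniformly from $[0,2^{-j}\epsilon/2]$. We call the distribution of $(y,t)$ the *test law*. For $|g|\le3L$ and $|u|\le1$, let
$$h_g(y,v):=f(y+v)-f(y)-\langle g,v\rangle+\tfrac12\eta|v|,\qquad \phi_g(u):=\mathbb E\,\chi\big(h_g(y,tu)/\sigma\big),\tag{2.5}$$
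where $\chi(s):=\min\{\max\{s-1,0\},1\}$. Only points of $B(x,\epsilon)$ occur here. A small value of $\phi_g(u)$ says that the difference quotients of $f$ along $u$ seldom reach the slope predicted by $g$. We call $(g,u)$ a *cutting pair* if
$$|g|\le3L,\qquad\theta\le|u|\le1,\qquad\phi_g(u)\le p.\tag{2.6}$$

A pair $(c,A)$ with $A$ nonsingular represents the ellipsoid $c+AB(0,1)$. To *cut it by* $a\ne0$, choose a unit vector $e$ with $|e-a/|a||\le1/(8n)$ and replace $(c,A)$ by
$$\Big(c-\frac{Ae}{4n},\ \ A\Big[\Big(1+\frac1{6n^2}\Big)(I-ee^T)+\Big(1-\frac1{4n}\Big)ee^T\Big]\Big).\tag{2.7}$$

**ALGORITHM 2.1** (ANS algorithm).

*Step 0* (initialization). Set $(g,D):=(0,3LI)$.

*Step 1* (test). If $|g|>3L$, set $u:=g$. Otherwise run Procedure 2.2, which either accepts $g$ or returns a vector $u$. If it accepts, output $g$ and stop.

*Step 2* (cut). Cut $(g,D)$ by $D^Tu$. If this was the $N$th cut, stop with failure; otherwise go to Step 1.

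Each quantity estimated in the next procedure is the expectation of a value of $\chi$ in (2.5), or of a difference of two such values. To *estimate* it means to average $S$ fresh independent samples, which takes at most $4S$ oracle calls.

**PROCEDURE 2.2** (test of $g$).

(i) Set $(c,A):=(0,2I)$.

(ii) Set $R:=|c|_\infty+\max_{i,l}|A_{il}|$. For $j=0,\dots,J$, set $s_j:=2^{-j}/(nR)$ and $P_j:=s_j(c+\beta A\mathbb B_\infty)$.

(iii) Draw $M$ independent uniform points $u\in P_0$ and estimate each $\phi_g(u)$. If one of them has $|u|\ge\theta$ and an estimate at most $p/2$, return it.

(iv) For each $j=1,\dots,J$, draw $M$ independent uniform vertices $w$ of $\beta\mathbb B_\infty$ and estimate
$$\Delta_j(w):=\big(\text{mean of }\phi_g\text{ over }P_j+s_j(c+Aw)\big)-\big(\text{mean of }\phi_g\text{ over }P_j\big).$$
If all estimates are below $5\delta$, accept $g$. Otherwise fix $(j,w)$ with an estimate at least $5\delta$.

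(v) Let $\Psi(z):=\int_0^1\phi_g\big(s_j[c+Az+\lambda(c+Aw)]\big)\,d\lambda$. Estimate the $n$ components of $\beta\nabla\Psi_\beta(0)$ via (2.1), and divide by $\beta$ to get a vector $\hat a$. If $\hat a=0$, accept $g$.

(vi) Cut $(c,A)$ by $\hat a$. If this was the $N$th cut of this call, accept $g$; otherwise go to (ii).

Since $n\beta\le1$, we have $P_j\subset B(0,2^{-j})$, and all arguments of $\phi_g$ in (iii)–(v) have norm at most $1/\sqrt n<1$.

## 3. Convergence analysis

We first record the standard shallow-cut property (cf. [GLS88, Chap. 3]) for our update.

**LEMMA 3.1.** *The ellipsoid (2.7) contains every point $c+Az$ with $|z|\le1$ and $\langle a,z\rangle\le|a|/(8n)$. Any $N$ successive cuts multiply the volume by at most $(\eta/50L)^n$.*

*Proof.* For such $z$, the number $s:=\langle e,z\rangle$ lies in $[-1,1/(4n)]$. It suffices to show that
$$\Big(\frac{4ns+1}{4n-1}\Big)^2+\frac{1-s^2}{(1+1/(6n^2))^2}\le1.$$
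The left side is convex in $s$ and equals $1$ at $s=-1$. At $s=1/(4n)$ it is at most
$$\frac1{3n^2}+\frac{1-1/(16n^2)}{1+1/(3n^2)}\le1.$$
Each cut multiplies the volume by $(1+1/(6n^2))^{n-1}(1-1/(4n))\le\exp(-1/(12n))$. $\square$

A wrong guess $g$ makes $\phi_g$ monotone along a whole ball of directions.

**LEMMA 3.2.** *Let $|g|\le3L$. Then $\phi_g$ is Lipschitz on $B(0,1)$ and vanishes on $B(0,2^{-J})$. If $\operatorname{dist}(g\,|\,G_\epsilon(x))>\eta$, there is a ball $U\subset B(0,2)$ of radius $\eta/(10L)$ such that $\phi_g$ is nonincreasing along every $u\in U$.*

*Proof.* The function $h_g(y,\cdot)$ is $5L$-Lipschitz and vanishes at $0$, and $5L\epsilon2^{-J}\le\sigma$. This gives the first assertion.

For the second, separation provides a unit vector $\bar u$ with $\langle\xi-g,\bar u\rangle\le-\eta$ for all $\xi\in G_\epsilon(x)$. For $u\in U:=B(\bar u,\eta/(10L))$ we have
$$\langle\xi-g,u\rangle+\tfrac12\eta|u|\le-\eta+0.4\eta+0.55\eta<0.$$
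By (2.3) and the triangle inequality, every $h_g(y,\cdot)$ is nonincreasing along $u$. Since $\chi$ is nondecreasing, so is $\phi_g$ nonincreasing along $u$. $\square$

In a given pass through (ii)–(vi), let $m_j$ be the mean of $\phi_g$ over $P_j$. Call a run of Algorithm 2.1 *regular* if all its estimates have errors at most $\delta'$ and every pass satisfies the following two conditions.

(a) If $m_0\le p/16$, some point drawn at (iii) has $|u|\ge2\theta$ and $\phi_g(u)\le p/4$.

(b) If $m_0>p/16$ and (iv) is reached, some pair drawn there has $\Delta_j(w)\ge6\delta$.

**LEMMA 3.3.** *A run is regular with probability at least $1-\omega$.*

*Proof.* All probabilities below are conditional on the past. There are at most $N^2$ passes and $Q$ estimates.

Exact samples lie in $[-1,1]$, and oracle errors change each of them by at most $4\tau/\sigma=\delta'/4$. By Hoeffding's inequality, the average of the exact samples misses its mean by more than $\delta'/2$ with probability at most $2\exp(-S\delta'^2/8)\le\omega/(2Q)$.

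For (a), write $u=s_0v$ with $v=c+\beta A\zeta$ and $\zeta$ uniform on $\mathbb B_\infty$. If $|c|_\infty\ge R/2$, then by symmetry $|v|_\infty\ge R/2$ with probability at least $1/2$. Otherwise some $|A_{il}|\ge R/2$. Given the coordinates of $\zeta$ other than $\zeta_l$, the variable $v_i$ is then uniform on an interval of length at least $\beta R/2$. In both cases $|u|\ge s_0\beta R/8=2\theta$ with probability at least $1/2$. If $m_0\le p/16$, Markov's inequality gives $\phi_g(u)\le p/4$ with probability at least $3/4$. Thus each draw succeeds with probability at least $1/4\ge2\delta$.

For (b), note that the $2^n$ translates $P_j+s_j(c+Aw)$ tile $P_{j-1}$. Hence
$$\mathbb E_w\Delta_j(w)=m_{j-1}-m_j.$$
We have $m_J=0$ by Lemma 3.2, and $m_0>p/16=8J\delta$. So $\mathbb E_w\Delta_j(w)>8\delta$ for some $j$. As $\Delta_j\le1$, each draw for this $j$ succeeds with probability at least $2\delta$.

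A pass therefore violates (a) or (b) with probability at most $\exp(-2\delta M)\le\omega/(2N^2)$. A union bound finishes the proof. $\square$

**LEMMA 3.4.** *In a regular run, every $u$ returned by Procedure 2.2 forms a cutting pair with $g$, and every accepted $g$ satisfies $\operatorname{dist}(g\,|\,G_\epsilon(x))\le\eta$.*

*Proof.* The first claim holds because $\delta'\le p/4$. For the second, suppose that $g$ is accepted although $\operatorname{dist}(g\,|\,G_\epsilon(x))>\eta$, and take $U$ from Lemma 3.2. The initial ellipsoid contains $U$.

Consider a pass that starts with $U\subset c+AB(0,1)$. Nothing is returned at (iii), so (a) gives $m_0>p/16$. By (b), a pair $(j,w)$ is selected at (iv), and it has $\Delta_j(w)\ge4\delta$.

Let $\Phi(v)$ be the mean of $\phi_g$ over $v+s_j\beta A\mathbb B_\infty$. Near the segment from $s_jc$ to $s_jc+s_j(c+Aw)$, the function $\Phi$ is continuously differentiable and nonincreasing along every $u\in U$. Let $\xi$ be the mean of $\nabla\Phi$ over this segment. Then
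$$\Delta_j(w)=s_j\langle\xi,c+Aw\rangle,\qquad a:=\nabla\Psi_\beta(0)=s_jA^T\xi,\qquad\langle\xi,u\rangle\le0\ \text{ for }u\in U.$$
Consequently, every $u=c+Az\in U$ satisfies
$$\langle a,z-w\rangle=s_j\langle\xi,u\rangle-\Delta_j(w)\le-4\delta.$$
Now $|\hat a-a|\le\sqrt n\,\delta'/\beta\le\delta$, $|z|\le1$ and $|w|\le1/(8n)$. Hence $\langle\hat a,z-w\rangle\le-2\delta$. It follows that $\hat a\ne0$ and $\langle\hat a,z\rangle\le|\hat a|/(8n)$. By Lemma 3.1, the next ellipsoid contains $U$.

Acceptance can thus occur only after $N$ cuts, all of which retain $U$. The last ellipsoid has at most the volume of a ball of radius $\eta/(25L)$, a contradiction. $\square$

It remains to show that some $g$ is accepted. The inequalities suggested by different cutting pairs are compatible because the increments of $f$ add up along a polygonal path.

**LEMMA 3.5.** *Let $(g^i,u^i)$, $i=1,\dots,m$, be cutting pairs with $m\le n+2$, and let $e^i:=u^i/|u^i|$. Let $v=\sum_i\lambda_ie^i$ be a convex combination. Let $y'$ and $s$ be independent and uniform on $x+(1-\frac1{2n})\alpha\mathbb B_\infty$ and $[r/2,r]$, respectively. Then, with probability at least $7/8$,*
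$$f(y'+sv)-f(y')\le s\Big(\sum_i\lambda_i\langle g^i,e^i\rangle-\frac\eta4\Big).\tag{3.1}$$

*Proof.* Put $t_i:=s\lambda_i/|u^i|$, $y^1:=y'$ and $y^{i+1}:=y^i+t_iu^i$. We claim that, for each $i$,
$$\mathbb P\{h_{g^i}(y^i,t_iu^i)>2\sigma\}\le8Jp.\tag{3.2}$$
The variable $t_i$ is uniform on $[T/2,T]$, where $T:=r\lambda_i/|u^i|\le r/\theta=\epsilon/2$. If $T\le2^{-J}\epsilon/2$, the event in (3.2) is empty, since $5LT\le\sigma$.

Otherwise $T\le2^{-j}\epsilon/2<2T$ for some $0\le j<J$. On $[0,T]$, the density of $t$ under the test law is then at least $1/(2JT)$. So the density of $t_i$ is at most $4J$ times as large.

Given $s$, the point $y^i$ is uniform on a translate of the cube from which $y'$ is drawn. The shift has length at most $r\le\alpha/(4n)$, so this translate lies in $x+\alpha\mathbb B_\infty$. It fills a fraction $(1-\frac1{2n})^n\ge1/2$ of that cube. Hence the law of $(y^i,t_i)$ is bounded by $8J$ times the test law. Under the test law the event has probability at most $\phi_{g^i}(u^i)\le p$. This proves (3.2).

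Since $8Jp(n+2)\le1/8$, with probability at least $7/8$ we have
$$f(y^{i+1})-f(y^i)\le s\lambda_i\big(\langle g^i,e^i\rangle-\eta/2\big)+2\sigma\quad\text{for all }i.$$
Summing, and using $2\sigma m\le4n\sigma=\eta r/8\le\eta s/4$, gives (3.1). $\square$

**LEMMA 3.6.** *For any finite family of cutting pairs $(g^i,u^i)$, there is $\bar g\in B(0,L)$ such that $\langle g^i-\bar g,u^i\rangle\ge\eta|u^i|/4$ for all $i$.*

*Proof.* We may assume that the family is nonempty. Let $e^i:=u^i/|u^i|$. For any nonempty compact convex set $K$, the minimax theorem gives
$$\max_{g\in K}\min_i\langle g^i-g,e^i\rangle=\min_\lambda\Big[\sum_i\lambda_i\langle g^i,e^i\rangle-\min_{g\in K}\langle g,v\rangle\Big],\tag{3.3}$$
where $\lambda$ ranges over the unit simplex and $v:=\sum_i\lambda_ie^i$. The bracket depends on $\lambda$ only through $\sum_i\lambda_i(e^i,\langle g^i,e^i\rangle)\in\mathbb R^{n+1}$. By Carathéodory's theorem, some minimizing $\lambda$ has at most $n+2$ nonzero entries.

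Take $K:=B(0,L)$. By Lemma 3.5, (3.1) holds for this $\lambda$ and some $(y',s)$. Its left side is at least $-sL|v|=s\min_{g\in K}\langle g,v\rangle$. So the value of (3.3) is at least $\eta/4$. $\square$

We can now prove our main result.

**THEOREM 3.7.** *Let $f$ be locally Lipschitz, with constant $L$ on $B(x,\epsilon)$, and let $\eta\in(0,L]$ and $\omega\in(0,1)$. Suppose that the oracle errors are at most the number $\tau$ of (2.4), which satisfies $\tau=\Omega\big(\eta\epsilon/(n^7\log^2(nL/\eta))\big)$. With probability at least $1-\omega$, Algorithm 2.1 outputs $g$ such that*
$$\operatorname{dist}(g\,|\,\bar\partial_\epsilon f(x))\le\operatorname{dist}(g\,|\,G_\epsilon(x))\le\eta.$$
*Every run evaluates $f$ only in $B(x,\epsilon)$, and the number of evaluations is*
$$O\big(n^{11}\log^{11}(nL/\eta\omega)\big).\tag{3.4}$$
*The number of other operations is polynomial in $n$ and $\log(L/\eta\omega)$.*

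*Proof.* By Lemmas 3.3 and 3.4, it suffices to show that a regular run does not stop with failure. Suppose that it does, and apply Lemma 3.6 to all its cutting pairs.

Every $g'\in B(\bar g,\eta/4)$ satisfies $\langle g'-g,u\rangle\le0$ at every execution of Step 2. For cutting pairs this follows from Lemma 3.6. When $|g|>3L$, it follows from $|g'|\le3L$. Writing $g'=g+Dz$, the inequality reads $\langle D^Tu,z\rangle\le0$. By Lemma 3.1, all the outer ellipsoids contain $B(\bar g,\eta/4)$. But the last one has at most the volume of a ball of radius $3\eta/50<\eta/16$, a contradiction.

For the counts, let $\Lambda:=\log(nL/\eta\omega)$. Then $J=O(\log(nL/\eta))$, $1/\delta=O(nJ^2)$ and $1/\delta'=O(n^3J^2)$. Hence $Q=O(n^5\Lambda^6)$ and $S=O(n^6\Lambda^5)$. There are at most $4QS$ evaluations. The bound on $\tau$ follows from (2.4). $\square$

## 4. Modifications

Sections 4.1–4.4 extend and apply the algorithm. Sections 4.5 and 4.6 show that two natural simplifications fail.

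### 4.1. Rational arithmetic

The algorithm is also polynomial in the bit model.

**COROLLARY 4.1.** *Suppose that $x,\epsilon,L,\eta,\omega$ are rational and that the oracle returns rationals of polynomial length. Then the conclusions of Theorem 3.7 are attained by a randomized Turing machine in time polynomial in the input length.*

*Proof.* Round $J$ up to a power of two. In $N$, $M$ and $S$, replace the logarithms by integer upper bounds of the same order. The proofs are unaffected.

Truncate every uniform real variable to $b$ bits. The entries of $s_jc$ and $s_jA$ are at most $1$ in absolute value, so each exact sample is Lipschitz in these variables with a constant polynomial in $nL/\eta$. With $b=O(\log(nL/\eta))$, truncation changes each sample by at most $\delta'/4$. It also moves a trial point $u$ at (iii) by at most $\theta$ and changes $\phi_g(u)$ by at most $p/8$. The proofs of Lemmas 3.3 and 3.4 leave room for all three changes.

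By inverse stereographic projection, the unit vector $e$ in (2.7) can be chosen rational with a common denominator polynomial in $n$. The entries of each ellipsoid then gain only $O(N\log n)$ bits during its at most $N$ cuts. $\square$

### 4.2. Non-Lipschitz functions

Definition (2.2) makes sense for every continuous $f$. If $f$ has a locally integrable weak gradient, then $G_\epsilon(x)$ lies in the closed convex hull of the values of that gradient on the ball. Because $L$ enters (3.4) and $\tau$ only through its logarithm, the Lipschitz assumption can be relaxed.

**THEOREM 4.2.** *Suppose that $|f(y)-f(y')|\le H|y-y'|^\nu$ on $B(x,\epsilon)$, with known $H>0$ and $\nu\in(0,1]$. For $\eta>0$, put $\Lambda:=\log(n(2+H\epsilon^{\nu-1}/\eta))$. A vector within $\eta$ of $G_\epsilon(x)$ can be found with probability at least $1-\omega$ by $\mathrm{poly}(n,1/\nu,\Lambda,\log(1/\omega))$ operations and evaluations, with oracle errors up to $\eta\epsilon/\mathrm{poly}(n,1/\nu,\Lambda)$.*

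*Proof.* For an integer $k\ge1$, let $a:=2^{-k}\epsilon/n$ and $F:=f_a$. On $B(x,\epsilon/2)$ we have $|F-f|\le H(2^{-k}\epsilon)^\nu$. By (2.1), $F$ has Lipschitz constant $L:=\max\{\eta,\sqrt n\,Ha^{\nu-1}\}$ there.

For $F$ on this ball, Theorem 3.7 allows errors $\tau=\Omega(\eta\epsilon/(n^7(k+\Lambda)^2))$. Hence some $k=O(\nu^{-1}(\Lambda+\log(1/\nu)))$ gives $|F-f|\le\tau/2$. Values of $f$ with errors at most $\tau/2$ are then admissible values of $F$. Finally, the set (2.2) for $F$ and radius $\epsilon/2$ is contained in $G_\epsilon(x)$. $\square$

An example is the spectral abscissa of an $m\times m$ matrix depending affinely on $x$. It is locally Hölder with exponent $1/m$, and is one of the applications in [BLO05].

### 4.3. A constructive mean value inequality

When a line search fails, a bundle method needs a subgradient that accounts for the failure. Lebourg's theorem [Cla83, Thm. 2.3.7] shows that one exists. We now compute one.

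**THEOREM 4.3.** *Let $f$ be $L$-Lipschitz on $B(x,2\epsilon)$, and let $\eta\in(0,L]$, $\omega\in(0,1)$, $|d|=1$ and $|\kappa|\le L$. Suppose that*
$$f(x+\epsilon d)-f(x)\ge(\kappa+\eta)\epsilon.$$
*There is an algorithm that, with probability at least $1-\omega$, finds $g$ with*
$$\operatorname{dist}(g\,|\,G_{2\epsilon}(x))\le\eta,\qquad\langle g,d\rangle\ge\kappa.$$
*It obeys the bound (3.4), uses polynomially many other operations, and tolerates oracle errors $\eta\epsilon\,2^{-O(\log^2(nL/\eta))}$.*

*Proof.* The function $\psi:=f-\kappa\langle d,\cdot\rangle$ is $2L$-Lipschitz. We first find a thin tube in which $\psi$ is nearly nondecreasing along $d$ on a large set. We use the observation, from the monotonicity tester of [EKK00], that the entries reached by binary search are in order.

(i) *The search.* We maintain $(a,\ell,m)$ with $\psi(a+\ell d)-\psi(a)\ge m\ell$, starting from $(x,\epsilon,\eta)$. For the current triple, take the parameters (2.4) for the radius $\hat\epsilon:=\eta\ell/(100L)$. Let $\ell'$ be the largest number $2^{-i}\ell$, with integer $i$, such that $L\ell'\le\sigma/2$. We require oracle errors at most $\tau':=\min\{\tau,\eta\ell'/600\}$, and write $\tilde\psi$ for computed values.

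A *trial* draws $z$ uniformly from $a+(1-\frac1{2n})\alpha\mathbb B_\infty$ and, independently, a level $b$ uniformly from $\tilde\psi(a)+[0.02m\ell,0.98m\ell]$. Since $|z-a|\le\hat\epsilon/2$ and $L\hat\epsilon+\tau'\le0.02m\ell$, we have $\psi(z)\le b\le\psi(z+\ell d)$.

The trial bisects $[z,z+\ell d]$ repeatedly, keeping the right half exactly when $\tilde\psi\le b$ at the midpoint. It ends at a *leaf* of length $\ell'$. Every segment $[y^-,y^+]$ that it visits satisfies
$$\psi(y^-)-\tau'\le b\le\psi(y^+)+\tau'.\tag{4.1}$$
The trial *succeeds* if $\tilde\psi(y^+)-\tilde\psi(y^-)\ge\frac98m\ell'+2\tau'$ on the leaf. In that case the triple becomes $(y^-,\ell',\frac98m)$.

As $m\le2L$, there are at most $k_*:=1+\lceil\log_{9/8}(2L/\eta)\rceil$ triples. The search stops after $\lceil10\ln(2k_*/\omega)\rceil$ consecutive unsuccessful trials. Since $\log(\ell/\ell')=O(\log(nL/\eta))$, it respects the stated bounds on work and precision. Each new segment is within $\ell/200$ of its predecessor and at most half as long, so all points used here and below lie in $B(x,2\epsilon)$.

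(ii) *The final tube.* Given $z$, call a leaf *good* if the increment of $\psi$ on it is at most $\frac98m\ell'+4\tau'$ and some level satisfies (4.1) on the leaf and all its ancestors. Let $W_z$ be the set of $t\in[0,\ell]$ for which $z+td$ lies in a good leaf, and let $|W_z|$ be its length.

An unsuccessful trial ends at a good leaf. By (4.1), the levels that can lead to a given good leaf lie in an interval of length at most $\frac98m\ell'+6\tau'\le1.135m\ell'$. So if $\mathbb E|W_z|<3\ell/4$, a trial is unsuccessful with probability at most $0.75\cdot1.135/0.96<0.9$. Therefore, with probability at least $1-\omega/2$, the final triple has
$$\mathbb E|W_z|\ge3\ell/4.\tag{4.2}$$

Consider two distinct good leaves, with levels $b$ for the left one and $b'$ for the right one. Applying (4.1) at the midpoint where their paths separate gives $b\le b'+2\tau'$. Applying it also on the two leaves gives
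$$\psi(z+t'd)-\psi(z+td)\ge-4\tau'-4L\ell'\ge-3\sigma\ge-\eta r/16\tag{4.3}$$
for $t\le t'$ in $W_z$. For points in the same leaf, (4.3) follows from the Lipschitz bound.

(iii) *The subgradient.* Assume (4.2). Run Algorithm 2.1 with radius $\hat\epsilon$ and failure probability $\omega/2$, making two changes. In the test law, replace $x$ by an independent uniform point of $[a,a+\ell d]$. At Step 1, if $\langle g,d\rangle<\kappa$, set $u:=-d$ without testing $g$.

Lemmas 3.2–3.5 hold with the same proofs, with $G_{2\epsilon}(x)$ as the target set. In Lemma 3.5 we now take $y':=z+td$, where $z$ is drawn as in a trial and $t$ is independent and uniform on $[0,\ell]$. It remains to find a ball of radius $\eta/16$ that survives all outer cuts of a regular run.

Apply (3.3) to the cutting pairs of the run, with $K:=\{g:|g|\le2L,\ \langle g,d\rangle\ge\kappa\}$. Take a minimizing $\lambda$ with at most $n+2$ nonzero entries. By Lagrangian duality,
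$$\min_{g\in K}\langle g,v\rangle=\max_{\mu\ge0}\,\big(\kappa\mu-2L|v-\mu d|\big).$$
The expression on the right is at least $-2L$ at $\mu=0$ and at most $2L-\mu L$ everywhere. So a maximizer $\mu$ satisfies $\mu\le4$.

With $s$ as in Lemma 3.5, we have $s\mu\le\ell/4$. Thus both $t$ and $t+s\mu$ lie in $W_z$ with probability at least $(2\mathbb E|W_z|-\ell-\ell/4)/\ell\ge1/4$. On this event, (4.3) and $s\ge r/2$ give
$$f(y'+sv)-f(y')\ge s\kappa\mu-\frac{s\eta}8-sL|v-\mu d|\ge s\Big(\min_{g\in K}\langle g,v\rangle-\frac\eta8\Big).$$
Since $1/4+7/8>1$, this inequality and (3.1) hold together for some outcome. Hence the value of (3.3) is at least $\eta/8$.

Let $\bar g\in K$ attain that value; if there are no cutting pairs, take any $\bar g\in K$. The ball $B(\bar g+\eta d/16,\eta/16)$ lies in $B(\bar g,\eta/8)$, in $B(0,3L)$ and in $\{g:\langle g,d\rangle\ge\kappa\}$. It survives all cuts, and we conclude as in Theorem 3.7. $\square$

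If this algorithm reports failure whenever $|\kappa|>L$ or $m>2L$, it terminates even when $L$ is not a valid Lipschitz constant.

### 4.4. A nonderivative bundle method

The following scheme is of the type introduced in [Wol75, Mif77]; a randomized version using derivatives appears in [ZLJ20]. It needs no knowledge of Lipschitz constants.

**ALGORITHM 4.4.** At iteration $k$, subgradient calls use the data $x:=x^k$, $\epsilon:=\epsilon_k$, $\eta:=\epsilon_k/8$, $L:=k$ and $\omega:=(k+1)^{-2}$. Quantities that are not updated keep their values, and a call that reports failure changes nothing.

*Step 0* (initialization). Choose $x^1$. Set $\epsilon_1:=1$, $\mathcal G_1:=\emptyset$ and $k:=1$.

*Step 1* (restart). If $\mathcal G_k=\emptyset$, compute $g$ by Algorithm 2.1, set $\mathcal G_{k+1}:=\{g\}$ and go to Step 5.

*Step 2* (radius update). Let $g^k$ be the least-norm point of $\operatorname{co}\mathcal G_k$. If $|g^k|\le\epsilon_k$, set $\epsilon_{k+1}:=\epsilon_k/2$, $\mathcal G_{k+1}:=\emptyset$ and go to Step 5.

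*Step 3* (serious step). Set $d^k:=-g^k/|g^k|$. Compute $f(x^k+\epsilon_kd^k)-f(x^k)$ with error at most $\epsilon_k^2/8$. If the result is at most $-\epsilon_k|g^k|/4$, set $x^{k+1}:=x^k+\epsilon_kd^k$, $\mathcal G_{k+1}:=\emptyset$ and go to Step 5.

*Step 4* (null step). Compute $g$ by Theorem 4.3 with $d:=d^k$ and $\kappa:=-|g^k|/2$. Choose $\mathcal G_{k+1}$ with $\{g^k,g\}\subset\mathcal G_{k+1}\subset\mathcal G_k\cup\{g^k,g\}$.

*Step 5.* Replace $k$ by $k+1$ and return to Step 1.

**THEOREM 4.5.** *Let $f$ be locally Lipschitz on $\mathbb R^n$, with values available to any requested accuracy. Almost surely, Algorithm 4.4 either has $f(x^k)\to-\infty$, or has $\epsilon_k\to0$ and only Clarke stationary cluster points. Iteration $k$ uses $\mathrm{poly}(n,\log(2k/\epsilon_k))$ evaluations.*

*Proof.* The count follows from (3.4). A serious step satisfies
$$f(x^k)-f(x^{k+1})\ge|x^{k+1}-x^k|\,|g^k|/8\ge\epsilon_k^2/8.\tag{4.4}$$
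At Step 4 we have $f(x^k+\epsilon_kd^k)-f(x^k)\ge-\frac38\epsilon_k|g^k|\ge(\kappa+\eta)\epsilon_k$.

Call a subgradient call *admissible* if $k$ is a Lipschitz constant on $B(x^k,2\epsilon_k)$ and, at Step 4, $|\kappa|\le k$. By the Borel–Cantelli lemma, almost surely all but finitely many admissible calls give correct outputs. Assume this, and assume $\inf_kf(x^k)>-\infty$.

(i) Suppose that $\epsilon_k$ is eventually equal to some $\bar\epsilon>0$. By (4.4), $x^k$ is eventually constant too. From then on the bundle is never reset and $|g^k|$ does not increase. All late calls are therefore admissible and correct, and all late iterations are null steps. Their outputs satisfy $\langle g,g^k\rangle\le|g^k|^2/2$ and $|g-g^k|\le C$ for a constant $C\ge1$. With $t:=\bar\epsilon^2/(2C^2)$,
$$|g^{k+1}|^2\le|g^k+t(g-g^k)|^2\le|g^k|^2-t\bar\epsilon^2+t^2C^2=|g^k|^2-\frac{\bar\epsilon^4}{4C^2}.$$
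This cannot hold for all large $k$. Hence $\epsilon_k\to0$.

(ii) We adapt the path-length argument of [Kiw09]. Let $\bar x$ be a nonstationary cluster point, and choose $\rho>0$ with $\operatorname{dist}(0\,|\,\bar\partial_{2\rho}f(\bar x))\ge2\rho$.

Consider a large $k$ with $x^k\in B(\bar x,\rho)$ and $\mathcal G_k\neq\emptyset$. The bundle was built since the last reset, at the same point and radius, and the index of that reset tends to infinity with $k$. Correct outputs near $\bar x$ are uniformly bounded. By induction, all calls since that reset were therefore admissible and correct. Thus $|g^k|\ge2\rho-\epsilon_k/8\ge\rho>\epsilon_k$.

So late radius reductions occur only outside $B(\bar x,\rho)$. The iterates must then travel from $B(\bar x,\rho/2)$ to the complement of $B(\bar x,\rho)$ infinitely often. By (4.4), each late trip lowers $f$ by at least $\rho^2/16$, a contradiction. $\square$

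### 4.5. Sample points fixed in advance

Central differences, simplex gradients on a preset stencil and averages of Gupal's estimates all choose their points before seeing any value. No such estimator is polynomial. The proof uses a direction that avoids all differences of sample points, as does the deterministic lower bound of [Kor26].

**THEOREM 4.6.** *Let $n\ge2$, $\eta\in(0,1/2]$, and let $m,b\ge1$ be integers. Suppose that a method selects $m$ points of $B(0,1)$, possibly at random, and then receives their $f$-values with errors at most $2^{-b}$. If, for every $2$-Lipschitz $f$ and all such errors, it outputs a vector within $\eta$ of $\bar\partial_1f(0)$ with probability at least $3/4$, then $m^3b^2\ge1/(72\eta)$.*

*Proof.* Put $C:=2m^2$. We may assume $2\eta C\le1$, since otherwise the conclusion holds.

On $[-1,1]$, consider the functions $1$, $t$ and the tents of slopes $\pm1$ supported on the dyadic intervals of levels $0,\dots,b-1$. Let $w$ be their linear combination with independent coefficients uniform on $[-\frac1{b+1},\frac1{b+1}]$. Then $w$ is $1$-Lipschitz. Let $(u,v)$ be a uniformly rotated orthonormal basis of the first coordinate plane. With a fair random sign, set
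$$f(y):=w(\langle v,y\rangle)\pm2\eta\langle u,y\rangle.$$
All subgradients of $f$ have $u$-component $\pm2\eta$. So a correct output, together with $u$, reveals the sign.

For the sample points $y^i$, put $s_i:=\langle u,y^i\rangle$ and $t_i:=\langle v,y^i\rangle$. A given pair violates $|s_i-s_l|\le C|t_i-t_l|$ with probability at most $2/(\pi C)$. Thus no pair violates it with probability at least $5/6$. In that case $s_i=\psi(t_i)$ for a $C$-Lipschitz piecewise linear function $\psi$ with $|\psi|\le1$ and at most $m$ breakpoints.

Let $\hat\psi$ interpolate $\psi$ on the dyadic grid of mesh $2^{1-b}$. As $|\psi-\hat\psi|\le C2^{-b}$, the oracle may answer $(w\pm2\eta\hat\psi)(t_i)$. In our basis, $\hat\psi$ has at most $mb+2$ nonzero coefficients, each at most $C$ in absolute value. Given the points and $(u,v)$, the laws of the answers under the two signs are therefore at total variation distance at most
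$$V:=2\eta C(b+1)(mb+2)\le24\eta m^3b^2.$$
The success probability is at most $7/12+V/2$. Hence $V\ge1/3$. $\square$

### 4.6. Accuracy with positive probability

One might hope that single Gupal estimates suffice for asymptotic convergence. The NS algorithm [Kiw09, Alg. 2.1] forms $m\ge n+1$ such estimates, with mollifier parameters $\alpha_k\downarrow0$, at random points of $B(x^k,\epsilon_k)$. Let $g^k$ be the least-norm point of their convex hull. If $|g^k|$ is at most a positive target, the algorithm stays at $x^k$ and multiplies $\epsilon_k$ by $\mu\in(0,1)$. Otherwise it keeps $\epsilon_k$ and searches along $-g^k$. With the permitted choice $t^k_{\rm ini}=t^k_{\min}$, the step has length at most $\epsilon_k$.

For zero stopping tolerances, [Kiw09, Thm. 3.8] asserts that almost surely $f(x^k)\to-\infty$ or all cluster points are stationary. This assertion fails. The gap is in [Kiw09, Lemma 3.7], whose subsequence may depend on the samples.

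**PROPOSITION 4.7.** *There are a Lipschitz function on $\mathbb R^3$, smooth off a plane, and a nonincreasing sequence $\alpha_k\to0$ in $(0,1]$ with the following property. For zero stopping tolerances, $t^k_{\rm ini}=t^k_{\min}$ and sufficiently small $\epsilon_1$, the NS iterates converge to a nonstationary point with probability at least $1/2$.*

*Proof.* Let $h$ be smooth, supported in $[1/5,2/5]$ and equal to $1$ on $[1/4,1/3]$. Put
$$f(x):=x_1+x_2+\sum_{j\ge0}4^{-j}h(4^jx_3)\sin\big(3\pi4^j(x_1-x_2)\big).$$
The terms of the series have disjoint supports and uniformly bounded gradients. So $f$ is Lipschitz, and it is smooth where $x_3\ne0$. Its derivative along $(1,1,0)$ is $2$ everywhere, so it has no stationary points. Take $x^1:=0$ and $\alpha_k:=4^{-\lfloor\log_4k\rfloor}\ge1/k$.

Suppose that $x^k_3=0$ and $\epsilon_k\le\alpha_k/20$, and let $\gamma$ be Gupal's estimate at $y\in B(x^k,\epsilon_k)$. The series vanishes at the heights $y_3\pm\alpha_k/2$. Hence $\gamma_3=0$ and $x_3^{k+1}=0$.

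With probability $1/12$, the height sampled for $\gamma_1$ lies in $[\alpha_k/4,\alpha_k/3]$. Then $\gamma_1=1-2\cos\Theta$, with $\Theta$ uniform on an interval of length $3\pi$. So $\gamma_1$ takes each sign with probability at least $1/54$. Given $y$, the same holds independently for $\gamma_2$. With probability at least $54^{-8}$, the first four estimates therefore occupy the four open quadrants, and then $g^k=0$.

Let $E_k$ be the event that $\epsilon_i\le\alpha_i/20$ for all $i<k$, and let $\rho:=1-(1-\mu)54^{-8}$. By induction, $\mathbb E[\epsilon_k1_{E_k}]\le\rho^{k-1}\epsilon_1$. By Markov's inequality, all the $E_k$ occur with probability at least $1-20\epsilon_1\sum_kk\rho^{k-1}$, which exceeds $1/2$ for small $\epsilon_1$. On that event $\sum_k\epsilon_k<\infty$ almost surely, so $\{x^k\}$ converges. $\square$
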